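# Polynomial Overparameterization Is as Good as Infinite for SGD on Two-Layer Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polynomial guarantees for overparameterized networks usually rest on a coupling that holds only near the initialization. Once the features move, the general bounds that compare a finite network with its infinite-width limit need a width exponential in the training time. We remove this exponential dependence for two-layer networks. In regression with Gaussian label noise of variance $s^2$, SGD on $N$ examples has nearly the same distribution at width $m$ as at infinite width once $m\gg NV/s^2$, where $V$ is the variance of one neuron's output. This threshold is optimal. The activation, initialization, inputs and step sizes are arbitrary, and no convexity, stability or convergence is assumed. Polynomial bounds also hold for classification, and for deep networks with wide blocks and stochastic rounding. With no randomness in the data, the exponential dependence is unavoidable.

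## 1 Introduction

How wide must a network be before further width stops mattering? Li and Liang [1] proved that SGD on a two-layer ReLU network of polynomial width learns mixtures of well-separated distributions. Their main tool is a coupling with a simpler process in which activation patterns are frozen. That coupling ends when the weights leave a small neighborhood of the initialization, so it cannot describe feature learning.

Infinite-width limits that allow feature learning are known [6, 7, 9]. The difficulty is to connect them to networks of reasonable size. Replacing infinitely many neurons by $m$ of them creates an error of order $m^{-1/2}$. This error enters the next gradient, and the standard analysis lets it grow to $e^{C\tau}m^{-1/2}$ after training time $\tau$ [8]. At polynomial width the comparison therefore lasts only for logarithmic time. Yet learning structured targets often involves plateaus whose length is polynomial in the dimension [13].

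This paper proves a coupling that lasts for polynomially many steps, however far the features move. It requires a little randomness in the data, such as label noise in regression or a random contrast of the inputs in classification. This randomness absorbs the finite-width error at each step, before the error can be amplified. For regression the resulting width is linear in the number of examples, and a matching lower bound holds.

The theorem has several consequences. Guarantees for infinite-width SGD become guarantees at polynomial width. Hyperparameters tuned at one polynomial width stay nearly optimal at all larger widths. In the other direction, computational hardness extends to infinitely wide networks. This yields a limitation on learning mixtures separated in an unknown metric, the direction raised at the end of [1].

The result compares widths. It does not assert that the infinite-width network succeeds on a given task. The limit in question is SGD with infinitely many neurons, which keeps the randomness of the data, and it should be distinguished from the deterministic gradient flow.

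## 2 Related Work

**Overparameterization near the initialization.** The approach of [1] and the neural tangent kernel [2] led to guarantees for deep networks [3], and to polylogarithmic width under a margin condition [4]. These analyses use the fact that the network stays close to its linearization [5]. Our coupling does not.

**Infinite width with feature learning.** The mean-field limit [6, 7] sends the width to infinity and the step size to zero. Its general error bounds grow at least exponentially with time [8]. The limit we use keeps the step size fixed. It is the one-hidden-layer case of the limit of Yang and Hu [9], who establish it for a fixed number of steps. A continuous-time limit that keeps the sampling noise appears in [10]. Experiments find agreement across widths over much longer runs [11, 12].

**Long horizons.** Earlier results beyond logarithmic time use additional structure. This can be a particular target [14], conditions on the geometry along the trajectory [15], or a convergence rate for the limit [16]. With independent noise on every weight, a log-Sobolev inequality can be used [17, 18]. Several of these results reach the deterministic limit or are uniform in time, which ours is not. Ours needs none of their structural hypotheses.

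**Origins of the technique.** Relative entropy is a classical tool for interacting particles [19, 20]. There each particle has its own noise, and the total entropy does not vanish with the number of particles. Here all neurons interact through one noisy signal, and the total entropy is $O(N/m)$. Related ideas appear in the theory of large games with noisily observed aggregates [21], in the analysis of compounding errors in imitation learning [22, 23], and in randomized rounding for reproducibility [24].

## 3 Problem Setup

A network of width $m$ with $k$ outputs is
$$f_m(x)=\frac1m\sum_{r=1}^m\varphi(\theta_r,x).$$
The main example is $\varphi((a,w),x)=a\,\sigma(\langle w,x\rangle)$ with $a\in\mathbb R^k$ and $w\in\mathbb R^d$. A "neuron" $\varphi$ may also be an attention head or a narrow deep network. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2$ norm under a test distribution $\mathcal D$. The variance of a vector is the trace of its covariance.

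**Assumptions about the learning process.** Training uses batches $\mathcal B_0,\dots,\mathcal B_{T-1}$ of size $B$, so $N=BT$ examples in all. For $i\in\mathcal B_t$, the *coefficient* of example $i$ is $c_i=-\nabla_f\,\ell(f^{(t)}(x_i),y_i)$. The SGD update is
$$\theta_r^{(t+1)}=\theta_r^{(t)}+\frac{\eta_t}{B}\sum_{i\in\mathcal B_t}\nabla_\theta\varphi(\theta_r^{(t)},x_i)^{\top}c_i .\tag{1}$$
Some parameters may be frozen, and we take $\mathrm{ReLU}'(0)=1$. The training time is $\tau=\sum_t\eta_t$.

**(A1)** (Independent seeds) The initial state and any private randomness of neuron $r$ form its *seed* $\omega_r$. The seeds are i.i.d. from an arbitrary distribution $\pi$.

**(A2)** (Local updates) Each neuron follows (1), or any common measurable rule that depends only on its own seed and its own past and present batch gradients. This includes momentum, weight decay and Adam.

Given the examples and coefficients, the state $\theta^{(t)}(\omega)$ is a function of the seed. The *infinite-width network* is
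$$f_\infty^{(t)}(x)=\mathbb E_{\omega\sim\pi}\,\varphi(\theta^{(t)}(\omega),x),$$
where the coefficients are computed from $f_\infty$ itself. We assume that the integrand is square integrable for every value of the coefficients. When widths are compared, $\varphi$, $\pi$ and the update rule are held fixed.

**(A3)** (Variance) In the infinite-width run, $\mathbb E\,\mathrm{Var}_\omega\,\varphi(\theta^{(t)}(\omega),x)\le V$ for all $t\le T$. Here $x$ is any input of batch $t$, or an independent input from $\mathcal D$.

**Assumptions about the data.** The clean examples $(u_i,y_i^\circ)_{i\le N}$ have an arbitrary joint distribution, independent of the seeds. They may be fresh draws from a mixture as in [1], or repeated passes over a training set. We assume one of the following. All $\xi_i\sim\mathcal N(0,I_k)$ and $\rho_i\sim\mathrm{Unif}[1,2]$ are independent of each other and of everything else.

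**(D1)** (Label noise) $x_i=u_i$ and $y_i=y_i^\circ+s\xi_i$, and the loss is a function of $y-f$.

**(D2)** (Random contrast) $x_i=\rho_iu_i$ and $y_i=y_i^\circ\in\{\pm1\}$. The loss is hinge or logistic, $k=1$, and $\varphi(\theta,\rho u)=\rho\varphi(\theta,u)$ for $\rho>0$, as for ReLU without bias.

**(D3)** (Output noise) The examples are clean and the loss is arbitrary, but $c_i$ is computed at $f^{(t)}(x_i)+s\xi_i$.

In a single pass, (D1) and (D2) are properties of the data, and the algorithm is unmodified SGD. Over several passes they require fresh noise each time an example is used.

## 4 Main Result

**Theorem 4.1.** *Assume (A1)–(A3). For every $m$, the width-$m$ and infinite-width runs can be realized on one probability space so that, for every $\varepsilon>0$,*
$$\Pr\Big[\max_{t\le T}\|f_m^{(t)}-f_\infty^{(t)}\|>\varepsilon\Big]\le\beta+\frac{(T+1)V}{m\varepsilon^2},$$
*where*
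$$\beta=\begin{cases}\frac12\sqrt{NV/(ms^2)}&\text{under (D1) or (D3)},\\[2pt] 4N\sqrt{V/m}&\text{under (D2) with the hinge loss},\\[2pt] 16N(V/m)^{1/6}&\text{under (D2) with the logistic loss}.\end{cases}$$
*With the hinge loss, the two runs can be given identical data.*

*Suppose further that (D1) or (D3) holds, that $|\varphi|\le M$, and that $m\ge100NM^2/s^2$. Then for every functional $\mathcal R$ that is 1-Lipschitz in $\|\cdot\|$, and every $z$,*
$$\Pr\big[\mathcal R(f_m^{(T)})>z+\varepsilon\big]\le2\Big(\Pr\big[\mathcal R(f_\infty^{(T)})>z\big]+\frac{M^2}{m\varepsilon^2}\Big)^{1/2}.$$

No smoothness constant or dimension appears, and the step sizes enter only through $V$. If the activation and the output weights are bounded by one, then $V\le1$. The next lemma covers other standard cases.

**Lemma 4.2.** *Let $\varphi=a\sigma(\langle w,x\rangle)$, with $\sigma$ 1-Lipschitz and $\sigma(0)=0$. Initialize $a\sim\mathcal N(0,I_k)$ and $w\sim\mathcal N(0,\sigma_0^2I_d)$. Suppose all inputs satisfy $|x|\le R$, and $\mathbb E|c_i|^2\le G^2$ in the infinite-width run. With constants depending only on $k,R,G$, one can take:*

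1. *$V=O(\sigma_0^2+\tau^2)$ if SGD trains the hidden layer only, as in [1];*
2. *$V=O(1+\tau^2)$ if SGD trains both layers and $|\sigma|\le1$;*
3. *$V=O((1+\tau^2)(\sigma_0^2+d\tau^2))$ if both layers are trained by a rule that moves each coordinate by $O(\eta_t)$, such as Adam with $\beta_1^2<\beta_2$.*

The condition on $c_i$ is automatic for Lipschitz losses, including cross entropy. For the square loss it says that the expected training loss stays bounded. The lemma does not cover plain SGD on both layers of a ReLU network. There rare neurons may grow exponentially, and $V$ must be bounded by other means.

Both the width and the randomness in Theorem 4.1 are needed.

**Theorem 4.3.** *Let $d=k=1$, $x\equiv1$ and $y=s\xi$, with loss $(y-f)^2/2$. Let $\varphi=a\,\mathrm{ReLU}(wx)$, where $a$ is a frozen uniform sign and $w^{(0)}\sim\mathcal N(0,1)$.*

*(a) Let $s>0$, $m\to\infty$ and $ms^2/N\to0$. For a suitable step size, one step with batch size $N$ has $V=O(1)$, while $f_\infty^{(1)}(1)\to0$ and $|f_m^{(1)}(1)|\to\infty$ in probability.*

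*(b) Let $s=0$ and $\eta_t=12$. Then $f_\infty^{(t)}(1)=0$ for all $t$. With probability tending to one, $|f_m^{(t)}(1)|>1/100$ for some $t\le\log_2m$.*

Thus the threshold $m\asymp NV/s^2$ cannot be improved in general. Without randomness, agreement for $T$ steps can require width $2^{\Omega(T)}$. Even then, a weaker polynomial statement holds.

**Theorem 4.4.** *Consider case 1 of Lemma 4.2 with $\sigma=\mathrm{ReLU}$, a $G$-Lipschitz loss, and clean examples. Let $\tilde f$ be the infinite-width network updated with the coefficients of the width-$m$ run. For all $t\le T$ and $|x|\le R$, conditionally on the examples,*
$$\mathbb E\,|f_m^{(t)}(x)-\tilde f^{(t)}(x)|^2=O\big(N^2(\sigma_0^2+\tau^2)/m\big).$$

Equivalently, $\tilde f$ is an exact infinite-width run in which each training prediction is shifted by the small amount $f_m(x_i)-\tilde f(x_i)$. So any infinite-width analysis that tolerates such shifts applies at polynomial width, with no noise at all.

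## 5 Intuition and Proof Sketch for A Simplified Case

Two things could separate a finite network from its limit.

1. A single neuron may depend very sensitively on its initialization.
2. A small error in the output changes every neuron, and so changes later outputs.

The first is harmless, because the Monte Carlo error of an average does not depend on the smoothness of the integrand. For the second, we use the following observation.

> Neurons influence one another only through the coefficients $c_i$. If two runs produce exactly the same coefficients, there is no discrepancy to amplify.

Borrowing a term from [1], define the *pseudo network* $\hat f$ to be the width-$m$ network updated with the examples and coefficients of the infinite-width run. Its features move freely, but its neurons do not interact.

### 5.1 A Simplified Case: The Hinge Loss

**Lemma 5.1 (Sampling).** *For every $t$ and $x$ as in (A3), $\mathbb E|\hat f^{(t)}(x)-f_\infty^{(t)}(x)|^2\le V/m$.*

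**Lemma 5.2 (Coupling).** *Under (D2) with the hinge loss, give both runs the same data. With probability at least $1-4N\sqrt{V/m}$, we have $f_m^{(t)}=\hat f^{(t)}$ for all $t\le T$.*

The hinge coefficient records only whether the margin is below one. Because the contrast is random, an error of size $\sqrt{V/m}$ rarely changes that decision. Until the first changed decision, the real network equals the pseudo network. So a union bound along the pseudo network suffices. Appendix A gives the proofs.

For the square loss, the coefficients differ at every step if the labels are the same. We instead couple the labels so that the residuals are the same. Shifting a Gaussian label by $\Delta$ costs $|\Delta|^2/(2s^2)$ in relative entropy, and these costs add over examples. If the entropy is computed under the infinite-width law, Lemma 5.1 applies to every term. The total is at most $NV/(2ms^2)$. Appendix B gives the general proof.

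## 6 Discussion of Insights from the Analysis

**Overparameterization saturates.** Let $\mathcal R_m$ be the expected final test loss at width $m$, for a test loss that takes values in $[0,1]$ and is 1-Lipschitz in the prediction.

**Corollary 6.1.** *Under (A1)–(A3) and either (D1) or (D3),*
$$|\mathcal R_m-\mathcal R_\infty|\le\gamma_m:=\tfrac12\sqrt{NV/(ms^2)}+\sqrt{V/m}.$$
*In any family of hyperparameters with common $N,V,s$, a minimizer of $\mathcal R_m$ is within $4\gamma_m$ of optimal at every width $m'\in[m,\infty]$.*

For two-layer networks, this justifies the practice of tuning at one width and training at a larger one [11], over polynomially long runs.

**Effect of random initialization.** Take $\pi$ to be the empirical distribution of the initial neurons of any fixed, very wide network. The infinite-width run is then the run of that network, and $V$ can be measured on it. Theorem 4.1 says that $m\gg NV/s^2$ of its neurons, sampled with replacement before training, can be trained in isolation to nearly the same distribution over functions. In this regime a winning ticket [25] can be chosen at random.

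**Deep networks.** Consider a network made of layers of fixed size and wide blocks $z\mapsto\frac1m\sum_r\varphi_l(\theta_{l,r},z)$. Residual networks and transformers with a fixed embedding dimension are examples. Each block computes one average in the forward pass and one in the backward pass. Suppose each coordinate $F$ of these averages is rounded to $s\lfloor F/s+\zeta\rfloor$, with a fresh $\zeta\sim\mathrm{Unif}[0,1)$, and that backpropagation treats the rounding as the identity.

**Corollary 6.2.** *Assume (A1) and (A2) for the neurons of the blocks. Let $N$ count the numbers rounded during training and testing. Let $V$ bound the expected variance of one neuron's contribution to each of them at infinite width. Give the two runs the same data, the same initial fixed-size layers, and the same rounding variables. With probability at least $1-(N/s)\sqrt{V/m}$, all rounded values and all predictions are identical.*

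**Separation in an unknown metric.** Li and Liang ask about data separated in a metric other than $\ell_2$. Let $x$ be uniform on $\{\pm d^{-1/2}\}^d$, and label it by the parity of its signs on an unknown set $S$. The level sets of $\langle1_S,x\rangle$ form at most $d+1$ components, each with a constant label. In the norm $(\langle1_S,z\rangle^2+\vartheta^2|z|^2)^{1/2}$, they have diameter at most $2\vartheta$ and separation at least $2/\sqrt d$. For a small inverse polynomial $\vartheta$, the separability assumption of [1] holds in this norm.

Now flip each label with probability $1/10$. The set $S$ is still identifiable from $O(d)$ examples. The learning parity with noise assumption [26] says that, for uniform $S$, no polynomial-size circuit given such examples predicts a fresh label with non-negligible advantage. By itself it says nothing about networks of superpolynomial size.

**Corollary 6.3.** *Assume learning parity with noise is hard. Train both layers of a tanh network by SGD from the initialization of Lemma 4.2, with the logistic loss under (D3). Let $N,\tau,\sigma_0,1/s$ be polynomial in $d$. For every choice of widths $m(d)\le\infty$,*
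$$\mathbb E\big[y\cdot\mathrm{clip}_{[-1,1]}f_m^{(T)}(x)\big]\le d^{-\omega(1)}.$$

So in this setting no amount of overparameterization gives SGD polynomial sample complexity.

## 7 Conclusion

For two-layer networks whose neurons have polynomial variance, a little randomness in the data makes polynomial width behave like infinite width throughout training. The coupling does not rely on staying near the initialization, and for regression its width requirement is optimal. Two questions remain. One is to treat deep networks with $m\times m$ Gaussian weight matrices, whose neurons interact through many quantities that receive no noise. The other is to find conditions under which a width much smaller than $N$ suffices.

## References

[1] Y. Li, Y. Liang. Learning overparameterized neural networks via stochastic gradient descent on structured data. NeurIPS 2018.

[2] A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. NeurIPS 2018.

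[3] Z. Allen-Zhu, Y. Li, Z. Song. A convergence theory for deep learning via over-parameterization. ICML 2019.

[4] Z. Ji, M. Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. ICLR 2020.

[5] L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS 2019.

[6] S. Mei, A. Montanari, P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. PNAS, 2018.

[7] L. Chizat, F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. NeurIPS 2018.

[8] S. Mei, T. Misiakiewicz, A. Montanari. Mean-field theory of two-layers neural networks: Dimension-free bounds and kernel limit. COLT 2019.

[9] G. Yang, E. Hu. Tensor Programs IV: Feature learning in infinite-width neural networks. ICML 2021.

[10] B. Gess, R. Gvalani, V. Konarovskyi. Conservative SPDEs as fluctuating mean field limits of stochastic gradient descent. arXiv, 2022.

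[11] G. Yang et al. Tensor Programs V: Tuning large neural networks via zero-shot hyperparameter transfer. arXiv, 2022.

[12] N. Vyas et al. Feature-learning networks are consistent across widths at realistic scales. NeurIPS 2023.

[13] E. Abbe, E. Boix-Adserà, T. Misiakiewicz. SGD learning on neural networks: Leap complexity and saddle-to-saddle dynamics. COLT 2023.

[14] A. Mahankali, J. HaoChen, K. Dong, M. Glasgow, T. Ma. Beyond NTK with vanilla gradient descent. NeurIPS 2023.

[15] M. Glasgow, D. Wu, J. Bruna. Propagation of chaos in one-hidden-layer neural networks beyond logarithmic time. arXiv, 2025.

[16] M. Glasgow, J. Bruna. Uniform-in-time weak propagation-of-chaos in shallow neural networks. arXiv:2605.22010.

[17] F. Chen, Z. Ren, S. Wang. Uniform-in-time propagation of chaos for mean field Langevin dynamics. arXiv, 2022.

[18] T. Suzuki, A. Nitanda, D. Wu. Uniform-in-time propagation of chaos for the mean-field gradient Langevin dynamics. ICLR 2023.

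[19] G. Ben Arous, O. Zeitouni. Increasing propagation of chaos for mean field models. Ann. Inst. H. Poincaré, 1999.

[20] D. Lacker. Hierarchies, entropy, and quantitative propagation of chaos for mean field diffusions. Probab. Math. Phys., 2023.

[21] D. Fudenberg, D. Levine, W. Pesendorfer. When are nonanonymous players negligible? J. Econ. Theory, 1998.

[22] S. Ross, D. Bagnell. Efficient reductions for imitation learning. AISTATS 2010.

[23] D. Foster, A. Block, D. Misra. Is behavior cloning all you need? NeurIPS 2024.

[24] R. Impagliazzo, R. Lei, T. Pitassi, J. Sorrell. Reproducibility in learning. STOC 2022.

[25] J. Frankle, M. Carbin. The lottery ticket hypothesis. ICLR 2019.

[26] A. Blum, M. Furst, M. Kearns, R. Lipton. Cryptographic primitives based on hard learning problems. CRYPTO 1993.

[27] A. van der Vaart, J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

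## A Proofs for the Simplified Case

*Proof of Lemma 5.1.* The infinite-width run and the input $x$ are independent of $\omega_1,\dots,\omega_m$. Conditionally on them, $\hat f^{(t)}(x)$ is an average of $m$ i.i.d. vectors with mean $f_\infty^{(t)}(x)$. Its mean squared error is $\mathrm{Var}_\omega\varphi(\theta^{(t)}(\omega),x)/m$. Now apply (A3). ∎

Under (D2) the same bound holds at $u_i$, by homogeneity and $\rho_i\ge1$.

*Proof of Lemma 5.2.* A network $f$ assigns example $i\in\mathcal B_t$ the coefficient $y_i\mathbf 1[y_if^{(t)}(u_i)<1/\rho_i]$. Let $E_i$ be the event that $\hat f$ and $f_\infty$ would assign different coefficients.

Both $\hat f^{(t)}(u_i)$ and $f_\infty^{(t)}(u_i)$ are independent of $\rho_i$, and $1/\rho_i$ has density at most 4. Hence
$$\Pr[E_i]\le4\,\mathbb E|\hat f^{(t)}(u_i)-f_\infty^{(t)}(u_i)|\le4\sqrt{V/m}.$$

Suppose no $E_i$ occurs. The real and pseudo networks start from the same seeds. If their neurons agree through step $t$, then the real network assigns batch $t$ the same coefficients as $f_\infty$. So their neurons agree at step $t+1$. Induction and a union bound finish the proof. ∎

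## B Proofs for the General Case

### B.1 Coupling

We isolate the structure used by the proof. All spaces are standard Borel.

A *pooled system* has i.i.d. seeds $\omega_r$ and a transcript $h_i=(e_0,\dots,e_i)$, where $e_0$ is independent of the seeds. In round $i\in[N]$, a neuron contributes a square integrable vector $\psi_i(\omega,h_{i-1})$. Put
$$F_i^m=\frac1m\sum_r\psi_i(\omega_r,h_{i-1}),\qquad F_i^\infty=\mathbb E_\omega\psi_i(\omega,h_{i-1}),\qquad\Delta_i=F_i^m-F_i^\infty.$$
The next entry $e_i$ is drawn from a kernel $K_i(h_{i-1},F)$. Let $P$ be the law of $(\omega_1,\dots,\omega_m,h_N)$ when $F=F_i^m$ in every round. Let $Q$ be its law when $F=F_i^\infty$ in every round.

Assume $\mathbb E_Q\mathrm{Var}_\omega\psi_i\le V$. Under $Q$ the transcript is independent of the seeds, so
$$\mathbb E_Q|\Delta_i|^2\le V/m.\tag{2}$$

**Lemma B.1 (Coupling).**

*(a) Suppose $K_i(h,F)=\mathcal N(g_i(h,F),s^2I)$, with $g_i$ 1-Lipschitz in $F$. Then $\mathrm{TV}(P,Q)\le\frac12\sqrt{NV/(ms^2)}$.*

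*(b) If in addition $|\psi_i|\le M$ and $m\ge100NM^2/s^2$, then $P(A)\le2\sqrt{Q(A)}$ for every event $A$.*

*(c) Suppose $\mathrm{TV}(K_i(h,F),K_i(h,F'))\le\Lambda|F-F'|^p$ with $0<p\le1$. Then $\mathrm{TV}(P,Q)\le\Lambda N(V/m)^{p/2}$.*

*(d) Suppose $e_i=G_i(h_{i-1},F,\zeta_i)$ with fresh independent $\zeta_i$, and $\Pr[G_i(h,F,\zeta_i)\ne G_i(h,F',\zeta_i)]\le\Lambda|F-F'|$. Then the two runs driven by the same $e_0,\zeta_1,\dots,\zeta_N$ have identical transcripts with probability at least $1-\Lambda N\sqrt{V/m}$.*

*Proof.* (a) Define
$$b_i=\frac{g_i(h_{i-1},F_i^m)-g_i(h_{i-1},F_i^\infty)}{s},\qquad \chi_i=\frac{e_i-g_i(h_{i-1},F_i^\infty)}{s}.$$
The vector $b_i$ is determined by the seeds and $h_{i-1}$, and $|b_i|\le|\Delta_i|/s$. Under $Q$, the vector $\chi_i$ is standard Gaussian given the seeds and $h_{i-1}$. Multiplying the ratios of conditional densities gives
$$L:=\frac{dP}{dQ}=\exp\Big(\sum_i\langle b_i,\chi_i\rangle-\tfrac12\sum_i|b_i|^2\Big).$$
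By (2),
$$\mathrm{KL}(Q\,\|\,P)=-\mathbb E_Q\log L=\tfrac12\sum_i\mathbb E_Q|b_i|^2\le\frac{NV}{2ms^2}.$$
Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, gives the claim.

(b) Write
$$L^2=\exp\Big(2\sum_i\langle b_i,\chi_i\rangle-4\sum_i|b_i|^2\Big)\exp\Big(3\sum_i|b_i|^2\Big).$$
The square of the first factor has $Q$-expectation one, by successive conditioning. Cauchy–Schwarz and convexity of the exponential give
$$(\mathbb E_QL^2)^2\le\mathbb E_Q\,e^{6\sum_i|b_i|^2}\le\max_i\mathbb E_Q\,e^{6N|\Delta_i|^2/s^2}.$$
Condition on the transcript and apply Lemma B.2 with $\lambda=6N/s^2$. The right side is at most $(1-0.48)^{-1/2}<2$. Therefore $P(A)=\mathbb E_Q[L\mathbf 1_A]\le2\sqrt{Q(A)}$.

(c) Let $P_j$ use $F_i^\infty$ in rounds $i\le j$ and $F_i^m$ afterwards, so that $P_0=P$ and $P_N=Q$. Under both $P_{j-1}$ and $P_j$, the seeds and $h_{j-1}$ have their $Q$-law. The two also use the same kernels after round $j$. Hence, by (2) and Jensen's inequality,
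$$\mathrm{TV}(P_{j-1},P_j)\le\Lambda\,\mathbb E_Q|\Delta_j|^p\le\Lambda(V/m)^{p/2}.$$
Sum over $j$.

(d) Along the infinite-width transcript, let $E_i$ be the event that replacing $F_i^\infty$ by $F_i^m$ changes the value of $G_i$. By (2), $\Pr[E_i]\le\Lambda\sqrt{V/m}$. If no $E_i$ occurs, the transcripts agree by induction. ∎

### B.2 Proof of the Main Theorem

*Proof of Theorem 4.1.* Let $e_0$ be the whole sequence of clean examples. For $i\in\mathcal B_t$, let $\psi_i=\varphi(\theta^{(t)}(\omega),u_i)$, so that $F$ is the prediction at $u_i$. Choose the transcript as follows.

- Under (D1), let $e_i=y_i-F$. Its law is $\mathcal N(y_i^\circ-F,s^2I)$, and it determines $c_i$.
- Under (D3), let $e_i=F+s\xi_i$. Together with $e_0$, it determines $c_i$.
- Under (D2) with the logistic loss, let $e_i=\log\rho_i-\log(1+e^{\rho_iy_iF})$. By homogeneity, example $i$ contributes $y_i\exp(e_i)\nabla_\theta\varphi(\theta,u_i)$ to the sum in (1).

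In each case (A2) shows, by induction on $t$, that $\theta^{(t)}(\omega)$ is a function of $\omega$ and the transcript before batch $t$. This function is the same at every width. So training is a pooled system. Its law $P$ describes the width-$m$ run, and $Q$ describes the infinite-width run together with the pseudo network.

We have $\mathrm{TV}(P,Q)\le\beta$, by Lemma B.1(a) in the first two cases and by Lemmas B.1(c) and B.3 in the third. Take a maximal coupling of $P$ and $Q$. With probability at least $1-\beta$, the seeds and transcripts coincide, and then $f_m^{(t)}=\hat f^{(t)}$ for all $t$. For the hinge loss, Lemma 5.2 gives the same conclusion with identical data.

By Lemma 5.1 and Markov's inequality,
$$\Pr\Big[\max_{t\le T}\|\hat f^{(t)}-f_\infty^{(t)}\|>\varepsilon\Big]\le\frac{(T+1)V}{m\varepsilon^2}.$$
This proves the first claim.

For the second claim, let $A$ be the event that the final width-$m$ network built from the seeds and transcript has $\mathcal R>z+\varepsilon$. Under $Q$ this network is $\hat f^{(T)}$. Lemma 5.1 with $V=M^2$ gives
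$$Q(A)\le\Pr[\mathcal R(f_\infty^{(T)})>z]+M^2/(m\varepsilon^2).$$
Apply Lemma B.1(b). ∎

*Proof of Lemma 4.2.* Let $\Gamma=\sum_t(\eta_t/B)\sum_{i\in\mathcal B_t}|c_i|$ in the infinite-width run. It does not depend on $\omega$, and $\mathbb E\Gamma^2\le\tau^2G^2$ by Minkowski's inequality.

In case 1, $|w^{(t)}-w^{(0)}|\le R\Gamma|a|$, so
$$|\varphi|\le|a|\big(|\langle w^{(0)},x\rangle|+R^2\Gamma|a|\big).\tag{3}$$
In case 2, $|\varphi|\le|a^{(t)}|\le|a^{(0)}|+\Gamma$. In case 3,
$$|\varphi|\le\big(|a^{(0)}|+O(\tau\sqrt k)\big)\big(|\langle w^{(0)},x\rangle|+O(\tau R\sqrt d)\big).$$
Square these bounds and take expectations. ∎

### B.3 Technical Lemmas

**Lemma B.2.** *Let $\Delta$ be the centered average of $m$ i.i.d. vectors $\psi_r$ with $|\psi_r|\le M$. If $0\le8\lambda M^2<m$, then $\mathbb Ee^{\lambda|\Delta|^2}\le(1-8\lambda M^2/m)^{-1/2}$.*

*Proof.* Let $v=m^{-1}\sum_r\epsilon_r\psi_r$, with independent uniform signs $\epsilon_r$. Let $g$ be standard Gaussian, and let $S=m^{-2}\sum_r\psi_r\psi_r^\top$. Symmetrization and $\cosh z\le e^{z^2/2}$ give
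$$\mathbb Ee^{\lambda|\Delta|^2}\le\mathbb Ee^{4\lambda|v|^2}=\mathbb Ee^{\sqrt{8\lambda}\langle g,v\rangle}\le\mathbb Ee^{4\lambda g^\top Sg}=\mathbb E\det(I-8\lambda S)^{-1/2}.$$
Finally, $\det(I-8\lambda S)\ge1-8\lambda\operatorname{tr}S\ge1-8\lambda M^2/m$. ∎

**Lemma B.3.** *Let $\rho\sim\mathrm{Unif}[1,2]$ and $X_z=g_z(\rho)$, where $g_z(\rho)=\log\rho-\log(1+e^{\rho z})$. Then $\mathrm{TV}(X_z,X_{z'})\le16|z-z'|^{1/3}$.*

*Proof.* On $[1,2]$ we have $g_z''\le-1/4$. So $g_z$ has at most two monotone branches. Each branch contributes to the law of $X_z$ a density $q$ that is monotone on an interval and zero outside it. On a subinterval of length $l$ within a branch, $g_z$ varies by at least $l^2/8$. Hence $q$ gives mass at most $\sqrt{8u}$ to any interval of length $u$.

The superlevel sets $I_\lambda=\{q>\lambda\}$ are nested intervals. Choose an interval $J$ of length $u$ that, up to endpoints, contains the shorter ones and lies inside the longer ones. Then
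$$\tfrac12\int|q(x)-q(x-u)|\,dx=\int_0^\infty\min(u,|I_\lambda|)\,d\lambda=\int_Jq\le\sqrt{8u}.$$
Summing over the branches gives $\mathrm{TV}(X_z,X_z+u)\le2\sqrt{8u}$.

Put $\kappa=2|z-z'|$, so that $|X_z-X_{z'}|\le\kappa$. For an independent $U\sim\mathrm{Unif}[0,h]$, we have $\mathrm{TV}(X_z+U,X_{z'}+U)\le\kappa/h$. By the triangle inequality,
$$\mathrm{TV}(X_z,X_{z'})\le\kappa/h+4\sqrt{8h}.$$
Take $h=\kappa^{2/3}$, and note that $2^{1/3}(1+4\sqrt8)<16$. ∎

## C Proofs of the Remaining Results

### C.1 Lower Bounds

*Proof of Theorem 4.3.* Write $f$ for $f(1)$. By symmetry $f_\infty^{(0)}=0$, and $\sqrt m f_m^{(0)}$ converges in law to $\mathcal N(0,1/2)$.

A step with mean label $\bar y$ replaces $w$ by $w+az\mathbf 1[w\ge0]$, where $z=\eta(\bar y-f)$. This changes $a\,\mathrm{ReLU}(w)$ by $z$ times a number in $[0,1]$. That number is 1 if $w$ is nonnegative both before and after the step. So $f$ changes by $\kappa z$, where $\kappa\le1$ is at least the fraction of such neurons.

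(a) Put $\epsilon=(ms^2/N)^{1/4}\to0$ and $\eta=\epsilon\sqrt N/s=\sqrt m/\epsilon$. Then $\eta\bar y=\epsilon g$ with $g$ standard Gaussian.

At infinite width $z=\epsilon g$. Hence $f_\infty^{(1)}\to0$, and we can take $V=2+2\epsilon^2$.

At width $m$, $z=\epsilon g-\sqrt m f_m^{(0)}/\epsilon$, so $|z|\to\infty$ in probability. Neurons with $w\ge0$ and $a=\operatorname{sign}z$ stay nonnegative. For either sign, their fraction tends to $1/4$. Hence $|f_m^{(1)}|\to\infty$ in probability.

(b) The infinite-width run has zero residual and never moves. With probability tending to one, $|f_m^{(0)}|\ge1/m$ and at least a quarter of the neurons have $w^{(0)}>1/4$.

On this event, suppose $|f_m^{(t)}|\le1/100$ for all $t\le\log_2m$. We show by induction that $|f_m^{(t+1)}|\ge2|f_m^{(t)}|$ for these $t$. By the earlier doublings, the total movement of any neuron through update $t$ is at most
$$12\sum_{j\le t}|f_m^{(j)}|\le24|f_m^{(t)}|<1/4.$$
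Thus $\kappa\ge1/4$, and $|f_m^{(t+1)}|=|1-12\kappa|\,|f_m^{(t)}|\ge2|f_m^{(t)}|$. At $t=\lfloor\log_2m\rfloor$ we get $|f_m^{(t)}|\ge1/2$, a contradiction. ∎

### C.2 Training without Noise

*Proof of Theorem 4.4.* We use the following bound [27, Theorems 2.6.7 and 2.14.1]. If a suitably measurable class $\mathcal F$ has VC-subgraph dimension $D$ and envelope $U$, then
$$\mathbb E\sup_{\psi\in\mathcal F}\Big|\frac1m\sum_r\psi(\omega_r)-\mathbb E\psi\Big|^2\le\frac{CD\,\mathbb EU^2}{m}\tag{4}$$
for an absolute constant $C$.

Fix the examples, the step $t$, the input $x$ and an output coordinate $j$. For $c=(c_1,\dots,c_N)$ with all $|c_i|\le G$, let $\psi_c(\omega)$ be the $j$-th output at $x$ of a neuron after $t$ updates with coefficients $c$. This is jointly Borel in $(c,\omega)$, which gives the required measurability. By (3), the class has an envelope with $\mathbb EU^2=O(\sigma_0^2+\tau^2)$.

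To bound $D$, fix a seed $\omega$ and a threshold $z$. For $p\in\{0,1\}^N$, let $w^{(t')}(p,c)$ be the weight at step $t'$ when the activation indicator on example $i$ is replaced by $p_i$. This is affine in $c$. Consider, for all $p$, the affine functions
$$\langle w^{(t')}(p,c),x_i\rangle\quad(t'<T,\ i\in\mathcal B_{t'}),\qquad\langle w^{(t)}(p,c),x\rangle,\qquad a_j\langle w^{(t)}(p,c),x\rangle-z.$$
There are at most $(N+2)2^N\le8^N$ of them. Their signs determine the true activation pattern, batch by batch, and then determine whether $z<\psi_c(\omega)$.

Any $H$ affine functions on $\mathbb R^{kN}$ have at most $(2H+1)^{kN}$ sign vectors. So shattering $n$ pairs $(\omega,z)$ requires $2^n\le(2n8^N+1)^{kN}$. This gives $D=O(k^2N^2)$.

The bound (4) is uniform in $c$, so it applies to the coefficients produced by the width-$m$ run. Summing over $j$ proves the theorem. ∎

### C.3 Corollaries

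*Proof of Corollary 6.1.* Passing from $P$ to $Q$ changes the expected test loss of the width-$m$ network by at most $\mathrm{TV}(P,Q)$. Passing from $\hat f$ to $f_\infty$ changes it by at most $\sqrt{V/m}$, by Lemma 5.1. This proves the first claim. It follows that $|\mathcal R_m-\mathcal R_{m'}|\le2\gamma_m$ for every member of the family, which gives the second. ∎

*Proof of Corollary 6.2.* Let $\omega_r$ collect the seeds of the $r$-th neuron of every block. Let $e_0$ contain the data and the initial fixed-size layers. Make each rounded number one round.

The inputs to the blocks, the gradients arriving at their outputs, and the fixed-size layers are all functions of the transcript. So each neuron's contribution is a function of its seed and the transcript, and the computation is a pooled system. Two numbers $F,F'$ round differently under the same $\zeta$ with probability at most $|F-F'|/s$. Apply Lemma B.1(d). ∎

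*Proof of Corollary 6.3.* Suppose the correlation is at least $d^{-c}$ for infinitely many $d$. By Lemma 4.2, $V$ is polynomial uniformly in $S$. Choose a polynomial $m_0$ with $\gamma_{m_0}\le d^{-c}/8$. Apply Corollary 6.1 to the test loss $(1-y\,\mathrm{clip}f)/2$. It shows that width $\min(m,m_0)$ has correlation at least $d^{-c}/2$.

A randomized polynomial-size circuit can simulate this network. Except with exponentially small probability, all the Gaussian variables used are polynomially bounded. The weights then stay polynomially bounded, and each update has a polynomial Lipschitz constant. So polynomially many bits of precision give exponentially small final error.

Predicting $+1$ with probability $(1+\mathrm{clip}f(x))/2$ now has non-negligible advantage, contrary to the assumption. ∎
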